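\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\m}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of Sharp Error Bounds for\\ Tensor Frequent Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor Frequent Directions (t-FD) is a streaming algorithm of Yi, Wang, Wang and Wang for low-tubal-rank approximation. Its main guarantees bound the covariance error and the projection error in terms of a data-dependent parameter $c\ge1$. We prove both, for tensors of every order, by one short argument. The two errors are controlled by a single number, the energy of the input that is missing from the top $k$ directions of the sketch. This number is at most the optimal error plus $k/\ell$ times itself, where $\ell$ is the sketch size. The proof needs only the monotonicity of eigenvalues, and it gives more than the original theorems: $c$ disappears from the projection bound, the range $k<\ell/c$ widens to $k<\ell$, and both constants are best possible for every value of $c$.
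\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ulti-way} data such as videos and sensor records often arrive one slice at a time and are too large to store. A low-rank approximation must then be extracted from a small sketch that is updated in a single pass. For the tubal rank, which comes from the tensor Singular Value Decomposition (t-SVD) \cite{km,msl}, Yi, Wang, Wang and Wang \cite{yi} built such a sketch by extending Liberty's Frequent Directions (FD) \cite{lib13}. Their algorithm is called t-FD.

The main result of \cite{yi} is a pair of bounds, on the covariance error and on the projection error. These are Theorems 1 and 2 there for third-order tensors, and Theorems 3 and 4 for higher orders. Their proof, like the matrix proofs that we know, has two stages. The first compares the total amount of shrinking with the optimal rank-$k$ error. The second makes a separate comparison for the projection and substitutes the outcome of the first.

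In this paper we show that the first stage can be omitted, because the inequality of the second stage already implies its conclusion. The contributions are the following.

\begin{itemize}
\item We give one self-contained proof of all four theorems. It uses no block circulant matrices, no singular vectors of the input, and no earlier result on FD.
\item The bounds obtained are stronger. In particular, the sketch size $\lceil k+k/\varepsilon\rceil$ gives a $(1+\varepsilon)$-approximation for every input tensor.
\item An explicit example shows that neither constant can be improved.
\end{itemize}

\section{Related work}

\subsection{Streaming low-rank tensor approximation}

One-pass Tucker approximation by random sketches is studied in \cite{sun}, and FD-based Tucker algorithms are developed in \cite{che}. The t-SVD was introduced in \cite{km} and extended to all orders in \cite{msl}. Proving a matrix estimate at each frequency and then applying Parseval's identity is a standard technique in this framework; see \cite{km,zhang,akd}. We use it too. We know of no analysis of t-FD other than \cite{yi}.

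\subsection{Frequent Directions}

Liberty \cite{lib13} proved an additive error bound for FD. Relative error bounds are due to Ghashami and Phillips \cite{gp}. Ghashami, Liberty, Phillips and Woodruff \cite{glpw} based the analysis on three properties of the sketch, and Desai, Ghashami and Phillips \cite[Lemma 3.1]{dgp} allowed $\ell$ to be replaced there by $\alpha\ell$. The proof in \cite{yi} has the same outline, and its constants correspond to $\alpha=1/c$.

The two works closest to ours are \cite{lib22} and \cite{gp}. Liberty's note \cite{lib22} contains the shortest proof we know of the matrix covariance bound; it does not treat the projection error. We take from it the idea of summing the losses of the Gram matrix, which yields the three properties of \cite{glpw} at once. The quantity $\|\m A\|_F^2-\|\m B_k\|_F^2$, on which our proof turns, is taken from \cite{gp}. Its upper bound for matrices is Lemma 3.3 of that paper, where it is deduced from a separately proved bound on the total shrinkage. Our observation is that this quantity can be bounded first, in terms of itself, and that everything else then follows. Section~\ref{sec:compare} compares the proofs in detail.

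\section{Notations and preliminaries}

Matrices are written in bold and tensors in calligraphic letters. For a complex matrix $\m X$, we denote by $\m X^H$ its conjugate transpose, by $\|\m X\|$ its spectral norm, and by $\sigma_1(\m X)\ge\sigma_2(\m X)\ge\cdots$ its singular values, continued by zeros. Its Gram matrix is $\m X^H\m X$. We write $\m X\preceq\m Y$ if $\m Y-\m X$ is positive semidefinite.

Let $p\ge3$ and $\rho=n_3\cdots n_p$. Fixing the first index of $\cX\in\mathbb R^{n_1\times\cdots\times n_p}$ gives a \emph{horizontal slice}. The unnormalized discrete Fourier transform along modes $3,\dots,p$ turns $\cX$ into $\rho$ matrices $\bar{\m X}^{(1)},\dots,\bar{\m X}^{(\rho)}\in\mathbb C^{n_1\times n_2}$, its \emph{Fourier slices}. Parseval's identity reads
\begin{equation}\label{eq:parseval}
\|\cX\|_F^2=\frac1\rho\sum_{i=1}^{\rho}\|\bar{\m X}^{(i)}\|_F^2 .
\end{equation}
We state the standard definitions \cite{km,msl,yi} in their Fourier form.

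\begin{definition}[t-product, transpose and spectral norm]\label{def:t}
The tensors $\cX*\cY$ and $\cX^T$ have Fourier slices $\bar{\m X}^{(i)}\bar{\m Y}^{(i)}$ and $(\bar{\m X}^{(i)})^H$, respectively. The tensor spectral norm is $\|\cX\|=\max_i\|\bar{\m X}^{(i)}\|$.
\end{definition}

\begin{definition}[t-SVD]
The t-SVD $\cX=\mathcal U*\mathcal S*\cV^T$ consists of an SVD of every Fourier slice, with singular values in decreasing order. The Fourier slices of $\cV_k$ hold the first $k$ right singular vectors (all of them if $k>n_2$). The Fourier slices of the tubal-rank-$k$ approximation $\cX_k$ are the rank-$k$ truncations of these SVDs.
\end{definition}

As usual, SVDs at conjugate frequencies are chosen conjugate to each other, so that inverse transforms are real. Ties between singular values may be broken arbitrarily.

\section{The t-FD algorithm}

\subsection{Algorithmic procedure}

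Algorithm~\ref{alg} restates Algorithms 1 and 2 of \cite{yi}. We call steps 5--9 a \emph{shrink}, and the numbers $\delta_j^{(i)}$ its \emph{thresholds}.

\begin{algorithm}[!htb]
\caption{t-FD for order-$p$ tensors, $p\ge3$ \cite{yi}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cA\in\mathbb R^{n_1\times\cdots\times n_p}$, sketch size $\ell$
\STATE Start with the buffer $\cB=0\in\mathbb R^{2\ell\times n_2\times\cdots\times n_p}$ and with all $\delta_j^{(i)}=0$
\FOR{$j=1,\dots,n_1$}
\STATE Copy the $j$-th horizontal slice of $\cA$ into a zero horizontal slice of $\cB$
\IF{$\cB$ has no zero horizontal slice}
\FOR{$i=1,\dots,\rho$}
\STATE Take an SVD $\bar{\m B}^{(i)}=\m U\m\Sigma\m W^H$, with singular values $\sigma_s$, and set $\delta_j^{(i)}=\sigma_\ell^2$
\STATE Form $\m\Sigma'$ from $\m\Sigma$ by changing each $\sigma_s$ to $\max(\sigma_s^2-\delta_j^{(i)},0)^{1/2}$
\STATE Replace the Fourier slice $\bar{\m B}^{(i)}$ by $\m\Sigma'\m W^H$
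\ENDFOR
\ENDIF
\ENDFOR
\RETURN $\cB$
\end{algorithmic}
\end{algorithm}

After a shrink, only the first $\ell-1$ horizontal slices can be nonzero. Zero slices of the output may be deleted, since they affect neither $\cB^T*\cB$ nor the right singular vectors. Algorithm 1 of \cite{yi} ends by cutting the buffer to its first $\ell$ slices. The proofs in \cite{yi} identify the output with the final buffer, so they presuppose that this cut deletes only zero slices. We adopt the same convention; without it the theorems of \cite{yi} are false (Section~\ref{sec:cut}). One can always reach $\ell$ slices by forcing a shrink at $j=n_1$. Our proof covers that variant as well, because it never uses the times at which shrinks occur.

\subsection{Error bounds}

The parameter of \cite{yi} is
\begin{equation}\label{eq:c}
c=\frac{\rho\sum_{j=1}^{n_1}\max_i\delta_j^{(i)}}{\sum_{j=1}^{n_1}\sum_{i=1}^{\rho}\delta_j^{(i)}} .
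\end{equation}
We set $c=1$ if all thresholds vanish. A maximum of nonnegative numbers lies between their mean and their sum, so $1\le c\le\rho$.

In both theorems, $\cA\in\mathbb R^{n_1\times\cdots\times n_p}$ is arbitrary, $p\ge3$, and $\cB=\mathcal U*\mathcal S*\cV^T$ is a t-SVD of the output of Algorithm~\ref{alg}.

\begin{theorem}[Tensor covariance error]\label{thm:cov}
For every integer $0\le k<\ell$,
\[
\|\cA^T*\cA-\cB^T*\cB\|\le\frac{c}{\ell-k}\,\|\cA-\cA_k\|_F^2 .
\]
\end{theorem}

\begin{theorem}[Tensor projection error]\label{thm:proj}
For every integer $0\le k<\ell$,
\[
\|\cA-\cA*\cV_k*\cV_k^T\|_F^2\le\frac{\ell}{\ell-k}\,\|\cA-\cA_k\|_F^2 .
\]
\end{theorem}

\begin{remark}
Theorems 1--4 of \cite{yi} assume $k<\ell/c$ and have the constants $1/(\ell/c-k)$ and $\ell/(\ell-ck)$. They follow from the theorems above. Indeed, $c\ge1$ gives $\ell-k\ge\ell-ck>0$, so that
\[
\frac{c}{\ell-k}\le\frac{1}{\ell/c-k},\qquad
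\frac{\ell}{\ell-k}\le\frac{\ell}{\ell-ck}.
\]
Both inequalities are strict when $c>1$ and $k\ge1$.
\end{remark}

\begin{remark}
For $k\ge1$, the choice $\ell=\lceil k+k/\varepsilon\rceil$ makes the factor in Theorem~\ref{thm:proj} at most $1+\varepsilon$. This choice can be made before any data are seen. The choice $\ell=c\lceil k+k/\varepsilon\rceil$ in \cite{yi} involves $c$, which is known only after the run.
\end{remark}

\subsection{Comparison to earlier proofs}\label{sec:compare}

The proof in \cite{yi} passes through three properties and two lemmas involving block circulant matrices, and then argues each of the four theorems in turn. It charges the largest threshold to every frequency, which is how $c$ enters the projection bound.

A shorter proof than that can be assembled from \cite{lib22} and \cite{gp} by working in each Fourier slice, so we measure ours against it. Consider one slice, with input $\m A$, sketch $\m B$ and sum of thresholds $\Delta$. Put $T=\|\m A-\m A_k\|_F^2$ and $R=\|\m A\|_F^2-\|\m B_k\|_F^2$. The assembled proof and ours both start by summing the losses of the Gram matrix, and both end by combining the slices. In between, the assembled proof has two stages.

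\begin{itemize}
\item[(a)] Following \cite{lib22}, form the projector $\m P$ onto the complement of the top $k$ right singular vectors of $\m A$. Show that each loss $\m D$ satisfies $(\ell-k)\|\m D\|\le\operatorname{tr}(\m P\m D\m P)$. Sum these inequalities and compare with $\operatorname{tr}(\m P\m A^H\m A\m P)$ to get $\Delta\le T/(\ell-k)$.
\item[(b)] Following \cite[Lemma 3.2]{gp}, bound the projection error by $R$. Exchange the top singular vectors of $\m B$ for those of $\m A$, by Ky Fan's maximum principle, to get $R\le T+k\Delta$. Then substitute (a).
\end{itemize}

Our proof has no stage (a). In its place stands the trivial inequality $\|\m B_k\|_F\le\|\m B\|_F$, which gives $\ell\Delta\le R$ and so turns $R\le T+k\Delta$ into a bound for both $R$ and $\Delta$. The exchange of vectors in (b) also becomes a direct comparison of eigenvalues. For the matrix covariance bound alone, \cite{lib22} is about as short as our argument. The saving is that the two bounds together now take fewer steps than the projection bound took by itself.

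\section{Examples}

The proofs do not depend on this section. In both examples, $\m e_s$ is the $s$-th standard row vector, and each insertion uses the first zero slice.

\subsection{Sharpness and the impact of parameter $c$}

Fix $1\le k<\ell$, $t\in[0,1]$ and $\eta\in(0,1)$. Let $\m M$ be the matrix with $\ell+k$ columns whose rows are
\[
\m e_1,\m e_1,\ \dots,\ \m e_\ell,\m e_\ell,\quad
\eta\m e_{\ell+1},\dots,\eta\m e_{\ell+k}.
\]
Let $\cA$ have the Fourier slice $\m M$ at frequency zero and $\sqrt t\,\m M$ at all other frequencies. These slices are conjugate symmetric, so $\cA$ is real.

The only shrink occurs at $j=2\ell$. Its thresholds are $2$ at frequency zero and $2t$ elsewhere, and it erases the buffer. Hence $c=\rho/(1+(\rho-1)t)$, which takes every value in $[1,\rho]$. The output consists of the last $k$ horizontal slices of $\cA$, and
\begin{align*}
\|\cA^T*\cA-\cB^T*\cB\|&=2,\\
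\|\cA-\cA*\cV_k*\cV_k^T\|_F^2&=2\ell/c,\\
\|\cA-\cA_k\|_F^2&=\bigl(2(\ell-k)+k\eta^2\bigr)/c .
\end{align*}
As $\eta\to0$, the ratio of the two sides tends to $1$ in each theorem. Both constants are therefore optimal for t-FD at every value of $c$. In particular, $c$ cannot be removed from the covariance bound.

\subsection{Cutting off nonzero slices}\label{sec:cut}

Take $\rho=1$, $\ell=2$, $k=1$ and the rows $\m e_1,\m e_1,\m e_2,\m e_2,\m e_1,\m e_1,3\m e_2$. A shrink erases the first four rows, and $c=1$. Cutting the final buffer to two rows would discard $3\m e_2$ and leave $\m B^T\m B=\operatorname{diag}(2,0)$, while $\m A^T\m A=\operatorname{diag}(4,11)$. Both errors would equal $11$, exceeding the respective bounds $4$ and $8$. So the convention on the output is necessary, here and in \cite{yi}.

\section{Proofs}

\subsection{A useful lemma}

We need Weyl's classical monotonicity principle \cite[Section 4.3]{hj}, and include its proof. Eigenvalues $\lambda_s$ are listed in decreasing order.

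\begin{lemma}\label{lem:weyl}
If $\m X\preceq\m Y$ are Hermitian, then $\lambda_s(\m X)\le\lambda_s(\m Y)$ for every $s$.
\end{lemma}

\begin{proof}
The span of the first $s$ eigenvectors of $\m X$ contains a unit vector $\m x$ orthogonal to the first $s-1$ eigenvectors of $\m Y$. Then $\lambda_s(\m X)\le\m x^H\m X\m x\le\m x^H\m Y\m x\le\lambda_s(\m Y)$.
\end{proof}

\subsection{Error bounds of t-FD}

\begin{proof}[Proof of Theorems \ref{thm:cov} and \ref{thm:proj}]
Fix $i$, and let $\m A,\m B,\m V$ be the $i$-th Fourier slices of $\cA,\cB,\cV_k$. Put $\Delta_i=\sum_j\delta_j^{(i)}$ and
\[
T_i=\|\m A\|_F^2-\sum_{s\le k}\sigma_s^2(\m A),\quad
R_i=\|\m A\|_F^2-\sum_{s\le k}\sigma_s^2(\m B).
\]

\emph{Step 1: the losses.} Follow the Gram matrix of the $i$-th Fourier slice of the buffer, which starts at $0$ and ends at $\m B^H\m B$. The $j$-th insertion adds $\m a_j^H\m a_j$, where $\m a_j$ is the $j$-th row of $\m A$, and these terms sum to $\m A^H\m A$. A shrink with threshold $\delta=\sigma_\ell^2$ subtracts $\m W\operatorname{diag}\bigl(\min(\sigma_s^2,\delta)\bigr)\m W^H$, which lies between $0$ and $\delta\m I$ and has trace at least $\ell\delta$. Summing over all shrinks gives
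\begin{gather}
0\preceq\m A^H\m A-\m B^H\m B\preceq\Delta_i\m I,\label{eq:order}\\
\ell\Delta_i\le\|\m A\|_F^2-\|\m B\|_F^2\le R_i.\label{eq:trace}
\end{gather}

\emph{Step 2: $R_i$ bounds itself.} By \eqref{eq:order} and Lemma~\ref{lem:weyl}, $\sigma_s^2(\m A)\le\sigma_s^2(\m B)+\Delta_i$ for every $s$. Sum over $s\le k$ and use \eqref{eq:trace}:
\[
\boxed{\,R_i\le T_i+k\Delta_i\le T_i+\frac k\ell\,R_i .\,}
\]
Thus $R_i\le\frac{\ell}{\ell-k}T_i$. Averaging over $i$ and using \eqref{eq:parseval},
\begin{equation}\label{eq:R}
\frac1\rho\sum_iR_i\le\frac{\ell}{\ell-k}\,\|\cA-\cA_k\|_F^2 .
\end{equation}

\emph{Step 3: the $R_i$ bound both errors.} By Definition~\ref{def:t}, \eqref{eq:order}, \eqref{eq:c} and \eqref{eq:trace},
\begin{align*}
\|\cA^T*\cA-\cB^T*\cB\|
&\le\max_i\Delta_i\le\sum_j\max_i\delta_j^{(i)}\\
&=\frac c\rho\sum_i\Delta_i\le\frac c\ell\cdot\frac1\rho\sum_iR_i ,
\end{align*}
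so \eqref{eq:R} gives Theorem~\ref{thm:cov}. By Pythagoras and the left half of \eqref{eq:order},
\begin{align*}
\|\m A-\m A\m V\m V^H\|_F^2
&=\|\m A\|_F^2-\|\m A\m V\|_F^2\\
&\le\|\m A\|_F^2-\|\m B\m V\|_F^2=R_i .
\end{align*}
By \eqref{eq:parseval}, the mean of the left side over $i$ is $\|\cA-\cA*\cV_k*\cV_k^T\|_F^2$, so \eqref{eq:R} gives Theorem~\ref{thm:proj}.
\end{proof}

\section{Conclusion}

Both guarantees of t-FD follow, with optimal constants and for tensors of every order, from the inequality $R_i\le T_i+(k/\ell)R_i$ in each Fourier slice. The parameter $c$ is needed only to compare a maximum over frequencies with a mean, which explains why it belongs in the covariance bound alone. The mean of the $R_i$ equals $\|\cA\|_F^2-\|\cB_k\|_F^2$. It can be computed from the sketch and a running sum of squares, so it also certifies the accuracy of any particular run.

\begin{thebibliography}{99}

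\bibitem{km} M.~E. Kilmer and C.~D. Martin, ``Factorization strategies for third-order tensors,'' \emph{Linear Algebra Appl.}, vol.~435, no.~3, pp.~641--658, 2011.

\bibitem{msl} C.~D. Martin, R.~Shafer, and B.~LaRue, ``An order-$p$ tensor factorization with applications in imaging,'' \emph{SIAM J. Sci. Comput.}, vol.~35, no.~1, pp.~A474--A490, 2013.

\bibitem{yi} Q.~Yi, C.~Wang, K.~Wang, and Y.~Wang, ``Effective streaming low-tubal-rank tensor approximation via Frequent Directions,'' arXiv:2108.10129, 2021.

\bibitem{lib13} E.~Liberty, ``Simple and deterministic matrix sketching,'' in \emph{Proc. 19th ACM SIGKDD}, 2013, pp.~581--588.

\bibitem{sun} Y.~Sun, Y.~Guo, C.~Luo, J.~Tropp, and M.~Udell, ``Low-rank Tucker approximation of a tensor from streaming data,'' \emph{SIAM J. Math. Data Sci.}, vol.~2, no.~4, pp.~1123--1150, 2020.

\bibitem{che} M.~Che, Y.~Wei, and H.~Yan, ``Efficient frequent directions algorithms for approximate decomposition of matrices and higher-order tensors,'' \emph{J. Mach. Learn. Res.}, vol.~27, no.~3, pp.~1--56, 2026.

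\bibitem{zhang} J.~Zhang, A.~K. Saibaba, M.~E. Kilmer, and S.~Aeron, ``A randomized tensor singular value decomposition based on the t-product,'' \emph{Numer. Linear Algebra Appl.}, vol.~25, no.~5, e2179, 2018.

\bibitem{akd} A.~Akdodshoev, V.~Leplat, and S.~Ahmadi-Asl, ``Adaptive randomized pivoting for tensor cross approximation in the t-product framework,'' arXiv:2606.26688, 2026.

\bibitem{gp} M.~Ghashami and J.~M. Phillips, ``Relative errors for deterministic low-rank matrix approximations,'' in \emph{Proc. 25th ACM-SIAM SODA}, 2014, pp.~707--717. Lemma numbers refer to arXiv:1307.7454.

\bibitem{glpw} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff, ``Frequent Directions: Simple and deterministic matrix sketching,'' \emph{SIAM J. Comput.}, vol.~45, no.~5, pp.~1762--1792, 2016.

\bibitem{dgp} A.~Desai, M.~Ghashami, and J.~M. Phillips, ``Improved practical matrix sketching with guarantees,'' arXiv:1501.06561, 2015.

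\bibitem{lib22} E.~Liberty, ``Even simpler deterministic matrix sketching,'' arXiv:2202.01780, 2022.

\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\end{thebibliography}

\end{document}
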